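# The price of a priori partitioning in enumerative biclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal biclusters with constant values on columns can be mined by online partitioning, as in RIn-Close_CVC3, or by first itemizing the data matrix and then listing formal concepts. This paper proves unconditional lower bounds on the number of concepts that the second approach needs. The bounds hold for every itemization whose objects are the rows of the matrix, even if its items overlap and are optimized for the data. First, we construct $n\times n$ matrices with missing values and $O(n^{6/5})$ maximal biclusters. Keeping all rows of all these biclusters, while avoiding the missing values, takes $2^{\Omega(n^{1/10})}$ concepts, however wide the bins are. Second, suppose that only a fraction $\rho$ of the rows of each maximal bicluster must be kept, and that the perturbation may grow by a fixed factor. For matrices with at most $N$ rows, columns and maximal biclusters, and for $1/N\le\rho\le0.99$, the worst-case number of concepts needed is $2^{\Theta(\log^2N/\log(1/\rho))}$. Online partitioning solves all these instances exactly in polynomial time.

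## 1. Introduction

Biclustering looks for submatrices of a data matrix whose entries follow a common pattern. In a bicluster with constant values on columns (CVC), the entries of each column differ by at most a perturbation $\epsilon$. An enumerative algorithm lists all maximal biclusters, and there are two ways of designing one for numerical data [10, 17]:

1. **A priori partitioning.** The attributes are cut into bins, and the bins become the items of a binary dataset. An algorithm from Formal Concept Analysis (FCA) or frequent pattern mining then lists the concepts of this dataset.
2. **Online partitioning.** The algorithm works on the numerical values and chooses the intervals during the search.

Veroneze and Von Zuben [17] follow the second route. Their algorithm RIn-Close_CVC3 lists the $q$ maximal CVC biclusters of an $n\times m$ matrix in time $O(qn^3m^2)$. They argue that a priori partitioning loses information even when the partition is optimized, and they support this with experiments and a worked example.

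It is easy to see that disjoint bins can split a bicluster. However, bins may overlap, they may be wider than $\epsilon$, and the user may accept the loss of some rows. With enough items nothing is lost at all, and the cost moves to the size of the concept lattice. If some preprocessing always kept this lattice small, a standard FCA algorithm could replace online partitioning. We show that no such preprocessing exists, and we determine how the size of the lattice trades off against the loss.

### 1.1. Contributions

We allow an item to be an arbitrary set of rows. A bicluster is *$(\rho,\lambda)$-retained* if the extent of some concept contains a fraction $\rho$ of its rows and, on its columns, has no missing value and perturbation at most $\lambda\epsilon$. Our results are:

- **Keeping every row has exponential cost.** There are $n\times n$ matrices with entries in $\{-1,0,1\}$ and missing values such that $q=O(n^{6/5})$, while retaining all maximal biclusters with $\rho=1$ takes $2^{\Omega(n^{1/10})}$ concepts. This holds for every $\lambda$ (Proposition 1).
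- **Keeping a constant fraction has quasi-polynomial cost.** Let $\lambda\ge1$ be fixed and $1/N\le\rho\le0.99$. Over matrices with $n,m,q\le N$, the worst-case number of concepts needed to $(\rho,\lambda)$-retain all maximal biclusters is
$$2^{\Theta\left(\log^2N/\log(1/\rho)\right)}$$
(Proposition 4). Random subsampling of the online solution attains this bound.
- **A polynomial lattice can lose almost all of the tallest biclusters.** For fixed $\lambda$ and $C$, there are $\gamma>0$ and matrices with $m,q=O(n)$ on which $n^C$ concepts $(n^{-\gamma},\lambda)$-retain less than a fraction $n^{-\gamma}$ of the tallest maximal biclusters (Proposition 5).

No complexity assumption is used. The bounds concern methods that list the concepts of a binary dataset whose objects are the original rows.

### 1.2. Structure of the paper

Section 2 gives the definitions, and Section 3 discusses earlier work. Section 4 treats itemizations that keep every row, and Section 5 treats those that may lose rows. Section 6 concludes. Appendix A has a small example showing why wider bins must be taken into account.

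## 2. Biclustering and itemization

Let $\mathbf A_{n\times m}$ be a real matrix with row set $X$ and column set $Y$, possibly with missing values. The *support* $P_j$ of column $j$ is the set of rows in which it has an entry. Logarithms are in base 2.

**Definition 2.1 (CVC bicluster).** Let $0\le\delta\le\infty$. A pair $(I,J)$ of nonempty sets $I\subseteq X$ and $J\subseteq Y$ is a *$\delta$-bicluster* if
$$I\subseteq P_j\quad\text{and}\quad\max_{i\in I}a_{ij}-\min_{i\in I}a_{ij}\le\delta,\qquad\forall j\in J.$$

Given $\epsilon>0$, a *maximal bicluster* is an $\epsilon$-bicluster to which no row or column can be added. We write $q$ for their number. A maximal bicluster is determined by its row-set. All our constructions use $\epsilon=1$.

### 2.1. Itemizations and formal concepts

**Definition 2.2 (Itemization).** An *itemization* is a family $\mathcal F$ of subsets of $X$, called *items*. An *extent* is an intersection of items, where the empty intersection is $X$.

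An itemization is thus a formal context with object set $X$, and its extents correspond one-to-one to its formal concepts [9]. Disjoint bins, multiple item assignments [11] and interordinal scaling [9] are special cases. An algorithm that lists the concepts takes at least one step per extent.

**Definition 2.3 (Contranominal scale).** Rows $x_1,\dots,x_g$ and extents $E_1,\dots,E_g$ form a *contranominal scale* of size $g$ if $x_i\in E_j$ exactly when $i\ne j$.

**Property 2.1.** An itemization with a contranominal scale of size $g$ has at least $2^g$ extents.

*Proof.* For $K\subseteq\{1,\dots,g\}$, the extent $\bigcap_{j\in K}E_j$ contains $x_i$ exactly when $i\notin K$. ∎

### 2.2. Retention of a bicluster

**Definition 2.4 (Retention).** Let $0<\rho\le1$ and $1\le\lambda\le\infty$. An itemization *$(\rho,\lambda)$-retains* a maximal bicluster $(I,J)$ if it has an extent $E$ such that $|E\cap I|\ge\rho|I|$ and $(E,J)$ is a $\lambda\epsilon$-bicluster.

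This definition favors the a priori approach. The extent may contain extra rows, and its intent need not refer to the columns in $J$. One extent may also serve many biclusters.

## 3. Related works

Henriques et al. [10] survey biclustering based on pattern mining. BicPAM [11] softens the effect of bin boundaries by assigning several items to one value. The RIn-Close family [16, 17] avoids itemization. On three gene expression datasets, Veroneze and Von Zuben [17] obtain roughly two to seven times the coverage of equal-width bins. They also give an $8\times4$ matrix on which one multiple item assignment is incomplete and redundant.

In FCA, Kaytoue et al. [12] analyze the redundancy of interordinal scaling and compare it experimentally with direct numerical mining. Ganter et al. [8] study how many attributes are needed to derive a given context by scaling. Kwuida et al. [13] show that merging attributes can add exponentially many concepts. Albano and Chornomaz [1] relate large lattices to contranominal scales, and Sakurai [14] shows that random contexts have superpolynomially many concepts on average.

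These works fix either the context or the scaling method. We know of no earlier lower bound on the lattice size that holds for every itemization retaining the biclusters. Table 1 summarizes the closest comparisons.

**Table 1.** Comparisons between itemization and direct numerical mining.

| | Itemizations covered | Type of result |
|---|---|---|
| Kaytoue et al. [12] | interordinal scaling | redundancy analysis, experiments |
| Veroneze and Von Zuben [17] | equal-width bins, one multiple item assignment | example, experiments |
| This paper | all families of row-sets | worst-case lower and upper bounds |

### 3.1. Origins of the techniques

Choosing items resembles the disambiguation of partial concept classes studied by Alon et al. [2]. In both cases a partial binary matrix must be completed so that a complexity measure stays small. They count distinct vectors or measure VC dimension, whereas we count intersections.

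Lemma 5.2 combines an entropy form of dependent random choice [7] with the spectral bound for the Hadamard matrix, known as Lindsey's lemma [5]. Lemma 5.3 uses the summation by parts familiar from Stein's method [15]. The supports in our datasets have small intersections because low-degree polynomials have few roots, as in Reed–Solomon codes.

## 4. Itemization without loss of rows

Our dataset has two kinds of overlapping blocks, called *strands* and *groups*. To avoid large contranominal scales in the strands, the items must absorb most of the nonzero entries. Once they do, a large contranominal scale appears in some group.

### 4.1. The dataset

Let $p\ge3$ be a prime, and order the field $\mathbb F_p$ as $0<1<\dots<p-1$. Put
$$u(a,b)=(a,b,ab)\in\mathbb F_p^3 .$$
The matrix $\mathbf A^{(p)}$ has rows $(i,z,a)$ and columns $(i,z,b)$, both ranging over $\mathbb F_p\times\mathbb F_p^3\times\mathbb F_p$. Thus $n=m=p^5$. The support of column $(i,z,b)$ consists of the rows
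$$\bigl(j,\;z+(j-i)\,u(a,b),\;a\bigr),\qquad j,a\in\mathbb F_p,\quad a\ne b. \tag{1}$$
The entry is $0$ if $j\ne i$. If $j=i$, it is $-1$ for $a<b$ and $+1$ for $a>b$.

The *group* $(i,z)$ consists of the $p$ rows and $p$ columns that begin with $(i,z)$. In this block the diagonal is missing, with $-1$ on one side and $+1$ on the other. Every nonzero entry of the matrix lies in exactly one group.

For $w\in\mathbb F_p^3$ and $a\ne b$, put $z_j=w+j\,u(a,b)$. The *strand* $(w,a,b)$ consists of the $p$ rows $(j,z_j,a)$ and the $p$ columns $(j,z_j,b)$. In this block the diagonal entries are nonzero and all other entries are $0$. Every nonzero entry of the matrix lies on the diagonal of exactly one strand. Any two rows of a strand determine it.

**Lemma 4.1.** *The matrix $\mathbf A^{(p)}$ has at most $2p^6$ maximal biclusters.*

*Proof.* Consider distinct columns $(i,z,b)$ and $(i',z',b')$ whose supports share at least two rows. By (1), the parameters $(j,a)$ of a common row satisfy
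$$z'-z=\bigl((i'-i)a,\;t,\;at\bigr),\qquad\text{where }t=(j-i)b-(j-i')b'. \tag{2}$$
There are two cases.

(i) If $b=b'$, then (2) reads $z'-z=(i'-i)u(a,b)$. The columns are distinct, so $i\ne i'$. Hence $a$ is determined and $j$ is free. The common rows are exactly the rows of one strand, and they all have the same $a$.

(ii) If $b\ne b'$, the second coordinate of (2) determines $j$. So distinct common rows have distinct values of $a$. The first and third coordinates then give $i=i'$ and $t=0$, and therefore $z=z'$ and $j=i$. Both columns and all common rows belong to one group.

Now let $(I,J)$ be maximal with $|I|,|J|\ge2$. The values of $a$ in $I$ decide which case occurs, so all pairs of columns of $J$ are in the same case.

In case (i), the rows of the strand containing $I$ lie in the support of every column of $J$. Each such column has only one nonzero entry on these rows. By maximality, $I$ is the row-set of the strand. There are at most $p^5$ strands.

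In case (ii), $I$ and $J$ lie in one group. For each column $(i,z,b)\in J$, all values of $a$ in $I$ are on the same side of $b$. By maximality, these values form an interval. This gives at most $p^4\cdot p^2/2$ row-sets.

Finally, at most $p^5$ maximal biclusters have one row, and at most $2p^5$ have one column. The total is at most $4p^5+p^6/2\le2p^6$. ∎

### 4.2. The lower bound

**Proposition 1.** *Every itemization that $(1,\infty)$-retains all maximal biclusters of $\mathbf A^{(p)}$ has at least $2^{\sqrt{p/3}}=2^{\Omega(n^{1/10})}$ extents.*

*Proof.* The zero entries of a column $c$ form a bicluster, which extends to a maximal one. So there is an extent $E_c\subseteq P_c$ that contains every row with entry $0$ in column $c$.

Call a nonzero entry, in row $x$ and column $c$, a *hole* if $x\notin E_c$. Let $g$ be the largest size of a contranominal scale. We have $g\ge1$, since $E_c\ne X$.

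The holes on the diagonal of a strand form a contranominal scale, because all off-diagonal entries of the strand are $0$. Hence each of the $p^4(p-1)$ strands has at most $g$ holes. There are $p^4$ groups, so some group $(i,z)$ has at most $g(p-1)$ holes.

Form a graph on $\mathbb F_p$ by joining $a$ and $b$ whenever row $(i,z,a)$ and column $(i,z,b)$ meet in a hole. Its average degree is less than $2g$. By Turán's theorem [3], a graph with $p$ vertices and average degree $\bar d$ has an independent set of size at least $p/(\bar d+1)$. So our graph has an independent set $U$ with $|U|\ge p/(2g+1)$.

For distinct $a,b\in U$, row $(i,z,a)$ belongs to $E_{(i,z,b)}$. Row $(i,z,b)$ does not, since its entry in column $(i,z,b)$ is missing. This is a contranominal scale of size $|U|$. Therefore $3g^2\ge g(2g+1)\ge p$, and Property 2.1 completes the proof. ∎

## 5. Itemization with loss of rows

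### 5.1. Random subsampling

The exponential bound disappears when a constant fraction of the rows may be lost.

**Proposition 2.** *Let $0<\rho<1$. Every matrix with $n$ rows and $q\ge1$ maximal biclusters has an itemization that $(\rho,1)$-retains all of them and has at most $(n+1)^h+(q+1)^h$ extents, where*
$$h=\left\lfloor\frac{\log(nq)}{\log(1/\rho)}\right\rfloor+\left\lceil\frac1{1-\rho}\right\rceil .$$

*Proof.* For each maximal bicluster $(I,J)$, independently choose as an item a uniformly random subset of $I$ of size $\lceil\rho|I|\rceil$. Every outcome retains all maximal biclusters.

Put $b=\lceil1/(1-\rho)\rceil$ and $t=h+1$. The probability that a given item contains $t$ given rows is either zero or
$$\prod_{j=0}^{t-1}\frac{\lceil\rho|I|\rceil-j}{|I|-j}\le\rho^{\,t-b}.$$
Indeed, every factor is at most $1$, and for $j\ge b$ we have $\rho|I|+1-j\le\rho(|I|-j)$.

The probability that some $t$ items have $t$ rows in common is thus at most $(nq\rho^{t-b})^t<1$. Fix an outcome in which this does not happen. Then every extent has at most $h$ rows or is an intersection of at most $h$ items, which gives the bound. ∎

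This itemization is built from the online solution. Its role here is to show that the lower bound below is tight.

### 5.2. The dataset

We now need a dataset in which every tall bicluster must be cut out of its column along an irregular boundary. Fix an integer $\lambda\ge1$ and put
$$d=2\lambda^2,\qquad Q=2^r\ge d .$$
Let $\mathbb F$ be the field with $Q$ elements, identified with $\{0,1\}^r$ as a vector space. Write $\langle\beta,x\rangle\in\{0,1\}$ for the inner product modulo 2, and put $\chi(\beta,x)=(-1)^{\langle\beta,x\rangle}$. Choose distinct $\theta_1,\dots,\theta_d\in\mathbb F$.

The matrix $\mathbf B^{(\lambda,r)}$ has rows $(x,y)\in\mathbb F^d\times\mathbb F^d$. Its columns are the triples $k=(\alpha,\beta,z)$ with $\alpha\in\mathbb F$, $\beta\in\mathbb F\setminus\{0\}$ and $z\in\mathbb F^d$. Thus
$$n=Q^{2d},\qquad m=(Q-1)Q^{d+1}\le n .$$
The support of column $k$ is
$$P_k=\{(x,y): y_i=(\alpha+\beta\theta_i)x_i+z_i\text{ for }i=1,\dots,d\},$$
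and its entry in row $(x,y)\in P_k$ is the integer
$$\langle\beta,x_1\rangle+\dots+\langle\beta,x_d\rangle\in\{0,1,\dots,d\}. \tag{3}$$

A *line of direction $i$* is a set of $Q$ rows obtained by fixing $(x_j,y_j)$ for all $j\ne i$ and imposing $y_i=ax_i+b$, for some $a,b\in\mathbb F$. The following facts are immediate:

- There are $dn$ lines, and two distinct lines share at most one row.
- For each $i$, every support is a disjoint union of lines of direction $i$. Along each of them, the entry (3) varies by at most $1$.
- For each line and each $\beta\ne0$, exactly one column with parameter $\beta$ has that line in its support. The slope of the line determines $\alpha$, and any of its rows then determines $z$.

For $0\le w<d$, let $W_{k,w}$ be the set of rows with entry $w$ or $w+1$ in column $k$. We call the $dm$ pairs $(W_{k,w},\{k\})$ the *tall biclusters*. Since $\langle\beta,\cdot\rangle$ takes each value $Q/2$ times,
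$$|W_{k,w}|=\binom{d+1}{w+1}(Q/2)^d\ge3\,(Q/2)^d>Q. \tag{4}$$

**Lemma 5.1.** *The matrix $\mathbf B^{(\lambda,r)}$ has at most $(2d+1)n$ maximal biclusters. Those with more than $Q$ rows are exactly the tall biclusters.*

*Proof.* Distinct columns with the same $(\alpha,\beta)$ have disjoint supports. If the pairs $(\alpha,\beta)$ differ, the slopes $\alpha+\beta\theta_i$ agree for at most one $i$. For every other $i$, the two equations determine $(x_i,y_i)$. So the supports of two distinct columns meet in a line or in at most one row.

By (4), no column can be added to a tall bicluster. Hence the tall biclusters are exactly the maximal biclusters with one column.

If $(I,J)$ is maximal and $|I|,|J|\ge2$, then $I$ lies in a unique line $\ell$, which is contained in $P_k$ for all $k\in J$. As $(\ell,J)$ is a $1$-bicluster, $I=\ell$. Adding the biclusters with one row gives $q\le dm+dn+n$. ∎

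### 5.3. Few concepts imply small correlation

The next lemma shows that a dense family of sets with few large intersections cannot follow the signs of the Hadamard matrix. We write $H$ for Shannon entropy and use only the chain rule, subadditivity and the bound by the logarithm of the number of values [6].

**Lemma 5.2.** *Let $T_\beta\subseteq\mathbb F$, for $\beta\in\mathbb F$, satisfy $\sum_\beta|T_\beta|=\mu Q^2>0$. Suppose that at most $L\ge1$ distinct intersections of these sets have size at least $\sqrt Q$. Then, for every integer $s\ge1$,*
$$\sum_\beta\Bigl|\sum_{x\in T_\beta}\chi(\beta,x)\Bigr|\le\frac{\mu Q^2}{r}\left(16s\log\frac2\mu+\frac{4\log L}{s}\right).$$

*Proof.* Put $\Delta=\log(1/\mu)$ and $M=\{(\beta,x):x\in T_\beta\}$. Choose $(\beta_1,x)$ uniformly in $M$. For suitable signs $\xi_\beta\in\{-1,1\}$, the left-hand side equals
$$\mu Q^2\;\mathbb E\bigl[\xi_{\beta_1}\chi(\beta_1,x)\bigr].$$
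We bound this expectation in three steps.

*(1) Conditional independence.* Let $\deg(x)=|\{\beta:x\in T_\beta\}|$. Given $x$, choose $\beta_2,\dots,\beta_s$ uniformly in $\{\beta:x\in T_\beta\}$, independently of each other and of $\beta_1$. Put
$$\vec\beta=(\beta_1,\dots,\beta_s),\qquad C=T_{\beta_1}\cap\dots\cap T_{\beta_s}.$$
The outcome $(x,\vec\beta)$ has probability $\deg(x)^{1-s}/|M|$ if $x\in C$, and zero otherwise. This depends on $\vec\beta$ only through $C$. Hence $x$ and $\vec\beta$ are independent given $C$.

*(2) Entropy.* We have $H(\beta_1,x)=2r-\Delta$, and so $H(\beta_1\mid x)\ge r-\Delta$. Therefore
$$H(x,\vec\beta)=H(\beta_1,x)+(s-1)H(\beta_1\mid x)\ge(s+1)r-s\Delta .$$
Since $H(\vec\beta)\le sr$ and $H(x)\le r$, it follows that
$$H(x\mid C)=H(x\mid\vec\beta)\ge r-s\Delta,\qquad H(\vec\beta)\ge sr-s\Delta. \tag{5}$$

Let $\pi=\Pr[|C|<\sqrt Q]$. As $x\in C$, we have $H(x\mid C)\le r-\pi r/2$, and (5) gives $\pi r\le2s\Delta$. The set $C$ takes at most $L$ large values and at most $Q^s$ small ones. Thus
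$$H(C)\le1+\log L+\pi sr\le1+\log L+2s^2\Delta .$$
The variables $\beta_1,\dots,\beta_s$ are exchangeable, and $C$ is a symmetric function of them. Hence
$$H(\beta_1\mid C)\ge\frac{H(\vec\beta)-H(C)}s\ge r-(2s+1)\Delta-\frac{1+\log L}s .$$
Together with (5), this gives
$$2r-H(x\mid C)-H(\beta_1\mid C)\le4s\Delta+1+\frac{\log L}s. \tag{6}$$

*(3) The spectral bound.* Let $U,V$ be independent random elements of $\mathbb F$. Call a value of either variable *heavy* if its probability exceeds $Q^{-3/4}$. Each variable has at most $Q^{3/4}$ heavy values, so
$$H(U)\le1+r-\tfrac r4\Pr[U\text{ is heavy}],$$
and likewise for $V$.

After the heavy values are removed, each probability vector has squared Euclidean norm at most $Q^{-3/4}$. The matrix $(\xi_\beta\chi(\beta,x))$ has orthogonal rows of length $\sqrt Q$, so its operator norm is $\sqrt Q$. The outcomes in which neither value is heavy therefore contribute at most $Q^{-1/4}\le4/r$ to $\mathbb E[\xi_U\chi(U,V)]$. Adding the probabilities of the heavy values,
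$$\mathbb E[\xi_U\chi(U,V)]\le\frac4r\bigl(2r-H(U)-H(V)+3\bigr).$$

By step (1), this applies to $(\beta_1,x)$ conditioned on each value of $C$. Averaging over $C$ and using (6), we obtain
$$\mathbb E\bigl[\xi_{\beta_1}\chi(\beta_1,x)\bigr]\le\frac4r\left(4s\Delta+4+\frac{\log L}s\right)\le\frac1r\left(16s\log\frac2\mu+\frac{4\log L}s\right).\qquad∎$$

### 5.4. The lower bound

A set of rows with small perturbation has the opposite behavior: it must follow the Hadamard signs along many lines. For a column $k=(\alpha,\beta,z)$ and a set $E\subseteq P_k$, define
$$D_k(E)=\sum_{i=1}^d\ \sum_{\substack{\ell\subseteq P_k\\ \text{line of direction }i}}\ \Bigl|\sum_{(x,y)\in E\cap\ell}\chi(\beta,x_i)\Bigr| .$$

**Lemma 5.3.** *If $(E,\{k\})$ is a $\lambda$-bicluster of $\mathbf B^{(\lambda,r)}$, then $D_k(E)\ge d|E|/(6\lambda)$.*

*Proof.* For a row of $P_k$, put $\sigma_i=\chi(\beta,x_i)$ and $v=\sum_i\sigma_i$. Then $v$ equals $d$ minus twice the entry (3). On $E$, the values of $v$ lie in an interval of length $2\lambda$. So their variance is at most $\lambda^2=d/2$, and they are within $2\lambda$ of their mean $\bar v$.

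For every row, $\sum_i\sigma_i(v-\sigma_i-\bar v)=v(v-\bar v)-d$. The average of $v(v-\bar v)$ over $E$ is the variance. Hence
$$\sum_{i=1}^d\sum_{(x,y)\in E}\sigma_i\,(v-\sigma_i-\bar v)\le-\frac{d|E|}2 .$$
The factor $v-\sigma_i-\bar v$ is constant on each line of direction $i$ in $P_k$. On the lines that meet $E$, its absolute value is at most $2\lambda+1\le3\lambda$. The left-hand side thus has absolute value at most $3\lambda D_k(E)$. ∎

**Proposition 3.** *Let $0<\varphi,\rho\le1$, and suppose that*
$$\Lambda:=d+1+\log\frac1{\varphi\rho}\le\frac r{192\lambda}.$$
*If an itemization of $\mathbf B^{(\lambda,r)}$ $(\rho,\lambda)$-retains at least a fraction $\varphi$ of the tall biclusters, then the number $L$ of its extents with at least $\sqrt Q$ rows satisfies*
$$\log L\ge\frac{r^2}{2^{15}\lambda^2\Lambda}.$$

*Proof.* At least $\varphi m$ columns have a retained tall bicluster. For each such column $k$, let $E_k$ be an extent that retains one. For the other columns, put $E_k=\emptyset$. Let
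$$S=\sum_k|E_k|,\qquad\mu=\frac S{nQ^2}.$$
By (4) and $mQ^d\ge nQ^2/2$, we have $\mu\ge\varphi\rho\,2^{-d}$. Hence $\log(2/\mu)\le\Lambda$.

Fix a line $\ell$ of direction $i$, and identify it with $\mathbb F$ through the coordinate $x_i$. For $\beta\ne0$, let $T_\beta=E_k\cap\ell$, where $k$ is the column with parameter $\beta$ whose support contains $\ell$. Let $T_0=\emptyset$, and define $\mu_\ell$ by $\sum_\beta|T_\beta|=\mu_\ell Q^2$.

An intersection of these sets with at least $\sqrt Q$ elements is the trace on $\ell$ of one of the $L$ large extents. So Lemma 5.2 applies to every line with $\mu_\ell>0$.

Each row of $E_k$ lies on $d$ lines contained in $P_k$. Therefore $\sum_\ell\mu_\ell Q^2=dS$, and the average of $\mu_\ell$ over the $dn$ lines is $\mu$. We sum Lemma 5.2 over the lines and use the concavity of $t\mapsto t\log(2/t)$. With Lemma 5.3, this gives
$$\frac{dS}{6\lambda}\le\sum_kD_k(E_k)\le\frac{dS}r\left(16s\Lambda+\frac{4\log L}s\right)$$
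for every integer $s\ge1$.

Take $s=\lfloor r/(192\lambda\Lambda)\rfloor$. By hypothesis $s\ge1$, and so $s\ge r/(384\lambda\Lambda)$. Also $16s\Lambda\le r/(12\lambda)$. It follows that
$$\log L\ge\frac{sr}{48\lambda}\ge\frac{r^2}{18432\,\lambda^2\Lambda}\ge\frac{r^2}{2^{15}\lambda^2\Lambda}.\qquad∎$$

Only large extents are counted here. The bound therefore also applies to an algorithm that discards the concepts with fewer than $minRow$ rows, for any $minRow\le\sqrt Q$.

### 5.5. The trade-off between size and loss

For a given matrix and $\epsilon$, consider the least number of extents in an itemization that $(\rho,\lambda)$-retains all maximal biclusters. Let $K(N,\rho,\lambda)$ be the maximum of this number over all instances with $n,m,q\le N$.

**Proposition 4.** *Fix a real number $\lambda\ge1$. For all sufficiently large $N$ and all $1/N\le\rho\le0.99$,*
$$\log K(N,\rho,\lambda)=\Theta\!\left(\frac{\log^2N}{\log(1/\rho)}\right),$$
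*where the implied constants depend only on $\lambda$.*

*Proof.* The upper bound follows from Proposition 2, since $\lceil1/(1-\rho)\rceil\le100$ and $\log N/\log(1/\rho)\ge1$.

For the lower bound, we may round $\lambda$ up to an integer. Take $\mathbf B^{(\lambda,r)}$ with the largest $r$ such that $(2d+1)2^{2dr}\le N$. Then $r=\Theta(\log N)$, and $n,m,q\le N$ by Lemma 5.1. With $\varphi=1$ and $\rho\le0.99$, we have $\Lambda=O(\log(1/\rho))$. If $\Lambda\le r/(192\lambda)$, Proposition 3 gives the claim.

Otherwise $\log(1/\rho)=\Omega(\log N)$, and it suffices to find $N^{\Omega(1)}$ extents. Every support must contain a nonempty extent, and every row lies in exactly $Q(Q-1)$ supports. So there are at least $m/(Q(Q-1))=Q^d$ extents. ∎

**Proposition 5.** *Fix an integer $\lambda\ge1$ and a number $C\ge1$. There is $\gamma>0$ such that, for all sufficiently large $r$, every itemization of $\mathbf B^{(\lambda,r)}$ with at most $n^C$ extents $(n^{-\gamma},\lambda)$-retains less than a fraction $n^{-\gamma}$ of the tall biclusters.*

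*Proof.* Let $\gamma=1/(2^{19}\lambda^2d^2C)$ and $\varphi=\rho=n^{-\gamma}$. Since $\log n=2dr$, for large $r$ we have
$$\Lambda=d+1+4d\gamma r\le5d\gamma r\le\frac r{192\lambda}.$$
If a fraction $\varphi$ were retained, Proposition 3 would give $\log L\ge16dCr/5>C\log n$. ∎

The bounds also withstand four natural changes of the setting.

- **Several runs.** By Proposition 5, any $n^\gamma$ itemizations, each with at most $n^C$ extents, leave some tall bicluster that none of them $(n^{-\gamma},\lambda)$-retains.
- **Merging concepts.** Suppose that a union of $h$ extents meets the two conditions of Definition 2.4. Then one of them $(\rho/h,\lambda)$-retains the bicluster. So Proposition 5 also holds for unions of at most $n^{\gamma/2}$ extents, with $\rho=n^{-\gamma/2}$.
- **A minimum number of columns.** Repeating every column $c$ times gives each maximal bicluster at least $c$ columns. It changes neither the row-sets nor the extents that retain them.
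- **No missing values.** For finite $\lambda$, fill the missing cells with numbers more than $\lambda$ apart from each other and from the original entries. The maximal biclusters with at least two rows, and the extents that retain them, are unchanged. The lower bounds use only such biclusters, and Lemmas 4.1 and 5.1 already allow for $n$ biclusters with one row.

## 6. Concluding remarks

RIn-Close_CVC3 runs in polynomial time on both of our families of datasets. On the first family, every itemization that keeps all rows has $2^{n^{\Omega(1)}}$ concepts. On the second, every itemization that keeps even 1% of the rows of each maximal bicluster has $n^{\Omega(\log n)}$ concepts, for the fixed factor $\lambda$ used in the construction. So the advantage of online partitioning observed in [17] cannot, in the worst case, be removed by a better choice of bins.

The results do not cover methods that change the set of objects, such as those that work with pairs of rows. Nor do they cover post-processing that returns to the numerical values and adds rows to a concept.

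Three questions remain open. We do not know the best exponent in Proposition 1. We have not determined $K(N,\rho,\lambda)$ when $\rho$ tends to $1$. Finally, the constants in Proposition 4 depend on $\lambda$, and we do not know whether the same lower bound holds for $\lambda=\infty$.

## Appendix A. Example of the effect of wider bins

Take $g\ge2$ columns and rows $x_1,\dots,x_g,x'_1,\dots,x'_g$. Column $j$ has entry $-1$ in row $x_j$, entry $0$ in the other rows $x_i$, and entry $1$ in row $x'_j$. Its remaining entries are missing. Table A.1 shows the case $g=3$.

**Table A.1.** The example for $g=3$. Blank cells are missing values.

| | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|
| $x_1$ | −1 | 0 | 0 |
| $x_2$ | 0 | −1 | 0 |
| $x_3$ | 0 | 0 | −1 |
| $x'_1$ | 1 | | |
| $x'_2$ | | 1 | |
| $x'_3$ | | | 1 |

For $\epsilon=1$, there are $q=g+1$ maximal biclusters. One consists of the rows $x_1,\dots,x_g$ and all columns. The others are $(P_j\setminus\{x_j\},\{j\})$ for $j=1,\dots,g$.

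Let $\rho=1$. If $\lambda<2$, an extent that retains the bicluster of column $j$ contains $x'_j$, so it cannot contain $x_j$. It does contain every other row $x_i$. Property 2.1 then gives at least $2^{q-1}$ extents. This is within a factor of two of the worst possible, since taking the $q$ row-sets as items always gives at most $2^q$ extents.

If $\lambda=2$, we can take the supports $P_j$ as items. They retain every maximal bicluster and produce only $g+2$ extents. Doubling the bin width thus removes the exponential gap in this example. The datasets of Sections 4 and 5 are built so that this repair fails.

## References

[1] A. Albano, B. Chornomaz, Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension, International Journal of General Systems 46 (2017).

[2] N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, in: FOCS, 2021.

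[3] N. Alon, J. H. Spencer, The Probabilistic Method, 4th edition, Wiley, 2016.

[4] P. Turán, On an extremal problem in graph theory (in Hungarian), Matematikai és Fizikai Lapok 48 (1941). Original source of the theorem quoted from [3].

[5] B. Chor, O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, SIAM Journal on Computing 17 (1988).

[6] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd edition, Wiley, 2006.

[7] J. Fox, B. Sudakov, Dependent random choice, Random Structures & Algorithms 38 (2011).

[8] B. Ganter, T. Hanika, J. Hirth, Scaling dimension, arXiv:2302.09101, 2023.

[9] B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

[10] R. Henriques, C. Antunes, S. C. Madeira, A structured view on pattern mining-based biclustering, Pattern Recognition 48 (2015).

[11] R. Henriques, S. C. Madeira, BicPAM: pattern-based biclustering for biomedical data analysis, Algorithms for Molecular Biology 9 (2014).

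[12] M. Kaytoue, S. O. Kuznetsov, A. Napoli, Revisiting numerical pattern mining with formal concept analysis, in: IJCAI, 2011. arXiv:1111.5689.

[13] L. Kwuida, R. Kuitché, R. Temgoua, On the size of ∃-generalized concepts, arXiv:1709.08060, 2017.

[14] T. Sakurai, On formal concepts of random formal contexts, arXiv:2101.11023, 2021.

[15] C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics, 1986.

[16] R. Veroneze, A. Banerjee, F. J. Von Zuben, Enumerating all maximal biclusters in numerical datasets, Information Sciences 379 (2017). arXiv:1403.3562.

[17] R. Veroneze, F. J. Von Zuben, New advances in enumerative biclustering algorithms with online partitioning, arXiv:2003.04726, 2020.
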